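\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\dd{\,\mathrm{d}}
\def\Ro{\mathrm{Ro}}
\def\DML{\mathrm{DML}}
\def\CP{\mathrm{CP}}
\def\eb{\bar\varepsilon}

\begin{document}

\title{\bf Second-Order Calibration of Corrected Posteriors for Bayesian Additive Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RoBART posterior of Breunig, Liu and Yu is centered exactly at the double machine learning (DML) estimator. Its better coverage in simulations has been attributed to the propagation of posterior uncertainty about the outcome regression. We ask whether this uncertainty is in fact propagated. For any bounded prior whose posterior contracts, we expand the variance and the locally averaged coverage to the order of the nuisance mean squared error. The posterior variance of the regression enters with a \emph{negative} sign. We also prove that the covariance between folds vanishes to this order whenever the pilot is a posterior mean. With a known propensity score, the DML interval is therefore second-order accurate, whereas RoBART in general is not. For Bayesian additive regression trees on a grid and a self-similar regression function outside the Donsker regime, we determine the sign of the coverage error and its size up to logarithms. RoBART undercovers with two folds. With enough folds and sufficiently penalized trees it overcovers, because the tree posterior is overconfident. Two folds combined with the square root of the likelihood remove the error for every such prior.
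\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian additive regression trees (BART) are widely used to model outcomes in missing-data and causal problems \citep{CGM}. A common reason for preferring them to a point estimator is that their posterior should carry uncertainty about the regression function through to the parameter of interest. First-order theory cannot confirm this. Under a Bernstein--von Mises (BvM) theorem, the limiting variance is the efficiency bound whatever the nuisance posterior looks like.

The RoBART procedure of \citet{BLY} makes the question precise. It corrects each draw from a fold-specific BART posterior, and the mean of the corrected posterior equals the DML estimator of \citet{DML}. The two methods thus differ only in their spread. In the simulations of that paper, the credible intervals are longer and cover more often than the Wald intervals, and the authors suggest that the propagation of posterior uncertainty is the reason. We ask how much of the nuisance uncertainty reaches the corrected posterior, and which of the two intervals is more accurate.

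The answer involves two numbers. Let $\cR_N$ be the mean squared error of the posterior mean of the regression based on $N$ observations, and let $\cV_N$ be the expected posterior variance, both suitably integrated. With $K$ folds and a known propensity score, we obtain the following normalized variances, up to terms of higher order:
\begin{center}
\begin{tabular}{ll}
sampling variance of the common center: & $v_0+\cR_{n-n/K}$,\\
mean of the DML variance estimator: & $v_0+\cR_{n-n/K}$,\\
mean of the RoBART posterior variance: & $v_0+\cR_{n/K}-\cV_{n/K}$.
\end{tabular}
\end{center}
Here $v_0$ is the efficiency bound. Posterior uncertainty is thus subtracted. Drawing the regression function adds $\cV_{n/K}$, but the draw has been fitted to the observations on which it is evaluated, and this removes $2\cV_{n/K}$.

The first line is not a general property of cross-fitting. The folds are dependent, and for some learners their covariance is as large as the mean squared error. We show that it is of fourth order in the nuisance error for posterior means. The proof uses the symmetry of mixed differences of the log marginal likelihood. It requires no linear expansion of the pilot and no stability of the tree structure.

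We then convert these variances into coverage probabilities. Outside the Donsker regime the nuisance mean squared error exceeds $n^{-1/2}$, so it dominates all classical Edgeworth terms. For BART we bound $\cR_N$ and $\cV_N$ from both sides and find that the sign of the coverage error of RoBART changes with the number of folds. The variance expansions hold at each fixed distribution. The coverage expansions are averaged over a one-dimensional neighborhood of radius $n^{-1/2}\log^3n$, and we do not claim them pointwise. With an estimated propensity score, we obtain the difference between the two coverages but not their levels.

\textit{Related literature.}
\citet{RV}, \citet{Yiu} and \citet{BLY22,BLY} prove first-order BvM theorems for adjusted or corrected posteriors. We know of no second-order analysis of these posteriors. For cross-fitted Wald intervals with black-box learners, \citet{Qiu} proves pointwise Berry--Esseen bounds that are at best linear in the $L^2$ fluctuation of the pilot. That paper also studies the bias of the variance estimator and argues heuristically that in-sample fitting makes it negative. \citet{Velez} derives second-order approximations for DML when the pilot has a stochastic linear expansion. \citet{Jiang} show that the covariance between folds matters in proportional dimensions, and a recent preprint \citep{Acc} examines when the cross-fitted variance estimator is too large or too small.

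Several of our tools are borrowed. The identity of \citet{Stein} relates the training loss of posterior draws to the risk of the posterior mean, and the special role of the power $1/2$ in this relation is known from \citet{LB} and \citet{DT}; see also \citet{Wat}. Averaging coverage over nearby parameters follows \citet{Woo} and \citet{BG}. Our $L^2$ bound for BART follows the scheme of \citet{GGV}, as developed for trees by \citet{RS}, \citet{RP} and \citet{JR}. Our supremum-norm bound compares posterior masses through a map, in the spirit of \citet{HRS}. A logarithmic loss of tree posteriors was proved in the supremum norm by \citet{CR}.

\textit{Organization.}
Section \ref{sec:model} introduces the two procedures. Section \ref{sec:high} gives the expansions for general priors, and Section \ref{sec:bart} treats BART. Appendix \ref{app:main} proves the main results from the lemmas in Appendices \ref{app:aux} and \ref{app:tree}.

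\textit{Notation.}
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\|\cdot\|_{2,\mu}$ for the $L^2(\mu)$-norm, and $\langle\cdot\rangle$ for posterior expectation. The relation $a_n\asymp b_n$ means $a_n\lesssim b_n\lesssim a_n$. The symbol $\omega_n$ stands for $n^{-1/2}\log^Cn$, where $C$ may change between occurrences.

\section{Setup and Procedures}\label{sec:model}

\subsection{The Model Setup}

We observe i.i.d.\ vectors $Z_i=(R_iY_i,R_i,X_i)$, $i\le n$, where $R_i\in\{0,1\}$ indicates that $Y_i$ is recorded. The covariates have law $\mu_0$, and $\pi_0(x)=P_0(R=1\mid X=x)$. A sample of size $N$ is analyzed with a prior $\Pi_N$ on the regression function.

\begin{assumption}[Model]\label{as:model}
We have $Y=m_0(X)+\xi$, where $\xi\sim N(0,1)$ is independent of $(R,X)$. There are constants $c_\pi,B>0$ such that $\pi_0\ge c_\pi$, $\|m_0\|_\infty\le B$, and every $\Pi_N$ is concentrated on $\{\|m\|_\infty\le B\}$.
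\end{assumption}

The target is $\chi_0=\int m_0\dd\mu_0$. Unless stated otherwise, $\pi_0$ is known, as in a randomized experiment. Put
\[
\gamma=\frac{R}{\pi_0(X)},\qquad \psi_m=m(X)+\gamma\,(Y-m(X)),\qquad v_0=\Var_0\,\psi_{m_0}\ge1 .
\]
Fix $\tau\in(0,1]$. The posterior based on $N$ observations is
\begin{equation}\label{eq:post}
\mathrm d\Pi_N(m\mid Z^{(N)})\propto\exp\Big(-\frac\tau2\sum_{i\le N}R_i(Y_i-m(X_i))^2\Big)\dd\Pi_N(m).
\end{equation}
The ordinary posterior, which RoBART uses, has $\tau=1$.

\subsection{The Two Cross-fitted Intervals}

Fix $K\ge2$ and split the sample into folds $I_1,\dots,I_K$ of size $r=n/K$. Let $\P_k$ and $\Var_k$ denote the empirical mean and variance on fold $k$. Let $\P_k^*$ be the Bayesian bootstrap, with weights proportional to independent standard exponential variables $e_i$. As in the implementation of \citet{BLY}, the pilot $\widehat m^{(-k)}$ is the posterior mean based on the $n-r$ observations outside $I_k$. The DML estimator and its variance estimator are
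\[
\widehat\chi=\frac1K\sum_k\P_k\psi_{\widehat m^{(-k)}},\qquad
\widehat v_\DML=\frac1K\sum_k\P_k\big(\psi_{\widehat m^{(-k)}}-\widehat\chi\big)^2 .
\]
Independently for each $k$, draw $m^k$ from the posterior based on the $r$ observations inside $I_k$. The output of Algorithm 2 of \citet{BLY} can be written as
\begin{equation}\label{eq:draw}
\check\chi=\widehat\chi+\frac1K\sum_k(\P_k^*-\P_k)\psi_{m^k}.
\end{equation}
By the covariance formula for Dirichlet weights, $n$ times its posterior variance is
\begin{equation}\label{eq:vro}
\widehat v_\Ro=\frac{r}{r+1}\langle s^2\rangle,\qquad s^2=\frac1K\sum_k\Var_k\psi_{m^k}.
\end{equation}
Fix $a\in(0,1)$ and let $z=\Phi^{-1}(1-a/2)$. We compare the equal-tailed $(1-a)$ credible interval of \eqref{eq:draw} with the Wald interval $\widehat\chi\pm z\sqrt{\widehat v_\DML/n}$.

\subsection{Motivation}

A Bayesian method should be at its best when the prior is correct. In that case there is an exact answer.

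\begin{proposition}\label{prop:exact}
Let Assumption \ref{as:model} hold with $\tau=1$, and let $m_0$ be drawn from $\Pi_r$. Averaging over $m_0$ and the data,
\[
\E\,\widehat v_\Ro=\frac{r-1}{r+1}\,\E\,v_0,\qquad\text{whereas}\qquad n\,\E(\widehat\chi-\chi_0)^2\ge\E\,v_0 .
\]
\end{proposition}

However diffuse the nuisance posterior is, the average spread of RoBART equals that of an oracle who knows $m_0$. The next section gives the frequentist counterpart of this identity.

\section{Expansions under High-level Assumptions}\label{sec:high}

Let $\bar m_N(x)$ and $V_N(x)$ be the mean and variance of $m(x)$ under \eqref{eq:post}. With $w=(1-\pi_0)/\pi_0$, define
\begin{gather}
\cR_N=\E_0\int w\,(\bar m_N-m_0)^2\dd\mu_0,\qquad \cV_N=\E_0\int w\,V_N\dd\mu_0,\notag\\
\Gamma_n=\cR_r+(1-2\tau)\cV_r-\cR_{n-r}.\label{eq:Gamma}
\end{gather}

\begin{assumption}[Contraction]\label{as:rate}
There are sequences $n^{-1/2}\le\varepsilon_n\le\delta_n\to0$ such that the set
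\[
\mathcal H_n=\{m:\|m-m_0\|_{2,\mu_0}\le\varepsilon_n,\ \|m-m_0\|_\infty\le\delta_n\}
\]
satisfies $\E_0\Pi_N(m\notin\mathcal H_n\mid Z^{(N)})\lesssim n^{-6}$ for $N\in\{r,n-r\}$.
\end{assumption}

Both rates may be arbitrarily slow, and no entropy condition is imposed.

\begin{theorem}\label{thm:var}
Let Assumptions \ref{as:model} and \ref{as:rate} hold. Then $\widehat\chi$ is unbiased and
\begin{align}
n\,\Var_0\,\widehat\chi&=v_0+\cR_{n-r}+O(\delta_n^2\varepsilon_n^2+n^{-1}),\label{eq:v1}\\
\E_0\,\widehat v_\DML&=v_0+\cR_{n-r}+O(n^{-1}),\label{eq:v2}\\
\E_0\,\widehat v_\Ro&=v_0+\cR_r+(1-2\tau)\cV_r+O(\delta_n\varepsilon_n^2+n^{-1}).\label{eq:v3}
\end{align}
\end{theorem}

\begin{remark}[Covariance between Folds]
Expansion \eqref{eq:v1} fails for general pilots. Take $K=2$, $m_0=0$, $\pi_0=1/2$, and the constant pilot $\varepsilon_n\,\mathrm{sign}\sum_{i\notin I_k}(1-\gamma_i)$. Its mean squared error is $(1+o(1))\varepsilon_n^2$. The central limit theorem gives $n\Var_0\widehat\chi-v_0=(1+c^2+o(1))\varepsilon_n^2$ with $c=\E|\xi|$. The extra term reflects the response of the pilot to the missingness indicators. For a posterior mean, the effect of observing $x'$ on the fit at $x$ equals, up to a small correction, the effect of the outcome at $x$ on the log predictive density at $x'$. The latter density differs from the truth only quadratically on average. Lemma \ref{lem:cross} makes this precise.
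\end{remark}

We study coverage along the least favorable submodel. Let $P_t$ have propensity score $\pi_0$, regression function $m_t=m_0+t/\pi_0$ and covariate law $\mathrm d\mu_t\propto e^{tm_0}\dd\mu_0$. Write $\chi_t$ and $\Gamma_n(t)$ for the target and for \eqref{eq:Gamma} under $P_t$. Put $M=\log^2n$, and let $u=\sqrt n\,t$ have the $N(0,M^2)$ law conditioned on $|u|\le\log^3n$. Let $\bar P$ and $\bar\E$ refer to the joint law of $t$ and a sample from $P_t$. We write $\CP_\Ro$ and $\CP_\DML$ for the $\bar P$-probabilities that the two intervals contain $\chi_t$. If such an average is below $1-a$, the interval undercovers at least as much under some $P_t$ with $|t|\le n^{-1/2}\log^3n$. Finally, put
\[
\mathfrak r_n=\varepsilon_n^2(\delta_n+\log^{-4}n)+\omega_n .
\]

\begin{theorem}\label{thm:cov}
Let Assumption \ref{as:model} hold, and let Assumption \ref{as:rate} hold under $P_t$ uniformly in $|t|\le n^{-1/2}\log^3n$. Then
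\[
\CP_\DML=1-a+O(\mathfrak r_n),\qquad
\CP_\Ro=1-a+\frac{z\varphi(z)}{v_0}\,\bar\E\,\Gamma_n(t)+O(\mathfrak r_n).
\]
\end{theorem}

\begin{remark}[Sign of the Leading Term]
Let $\tau=1$. With two folds, $\Gamma_n=-\cV_{n/2}\le0$ for every prior and every truth. With any number of folds, a nuisance posterior that does not understate its error, meaning $\cV_r\ge\cR_r$, gives $\Gamma_n\le-\cR_{n-r}$. A positive leading term therefore requires an overconfident nuisance posterior. In contrast, $K=2$ and $\tau=1/2$ give $\Gamma_n=0$ identically. This choice amounts to doubling the noise variance in the sampler.
\end{remark}

The comparison survives estimation of the propensity score under a product-rate condition of the kind used by \citet{BLY}.

\begin{theorem}\label{thm:est}
Under the conditions of Theorem \ref{thm:cov}, let both procedures use, on fold $k$, an estimator $\widehat\pi^{(-k)}$ computed outside that fold. Suppose that $P_t(\|\widehat\pi^{(-k)}-\pi_0\|_\infty>\rho_n)\lesssim n^{-1/2}$ uniformly in $t$, where $\eta_n=\sqrt n\,\rho_n\varepsilon_n\to0$. Then
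\[
\CP_\Ro-\CP_\DML=\frac{z\varphi(z)}{v_0}\,\bar\E\,\Gamma_n(t)+O(\mathfrak r_n+\eta_n\varepsilon_n^2).
\]
\end{theorem}

\section{The Coverage Error for BART under Primitive Conditions}\label{sec:bart}

\subsection{Tree Constructions}

The prior $\Pi_N$ is the law of a sum of $T$ independent regression trees on $[0,1]^p$, with $T$ and $p$ fixed. Cut points lie on the grid of mesh $1/b_N$, where $b_N$ is a power of two. Each tree has a Dirichlet vector $\vartheta$ with fixed positive parameters. A node at depth $d$ is selected for splitting with probability $\nu^{(d\wedge\bar d_N)+1}$, where $\nu\in(0,1/2)$ and $\log_2N\le\bar d_N\le\infty$. The coordinate is drawn from $\vartheta$. The cut is uniform over the grid points interior to the corresponding side of the node, and the node stays terminal if there are none. Step heights are independent. Their common density is supported on $[-B/T,B/T]$ and is bounded away from zero and infinity there. The choice $\bar d_N=\infty$ gives the prior of \citet[Assumption 6]{BLY} on a regular split-net.

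\subsection{Primitive Conditions}

For a dyadic cube $I$, let $\mathsf h_I$ be the product of the $p$ normalized one-dimensional Haar wavelets on its sides. Let $\mathcal I_j$ be the set of dyadic cubes of side $2^{-j}$.

\begin{assumption}[Design and Regression Function]\label{as:truth}
The law $\mu_0$ has a density on $[0,1]^p$ that is bounded away from zero and infinity, and $\pi_0\le1-c_\pi$. The function $m_0$ is $\alpha$-H\"older with $0<\alpha<\min\{1,p/2\}$, and $\|m_0\|_\infty<B$. For some $c_0>0$ and all large $j$,
\begin{equation}\label{eq:ss}
\sum_{I\in\mathcal I_j}\Big(\int m_0\mathsf h_I\dd x\Big)^2\ge c_02^{-2j\alpha}.
\end{equation}
\end{assumption}

\begin{assumption}[Grid]\label{as:grid}
With $d_N=\min\{\bar d_N,pb_N\}$, we have $b_N\ge N^{1/(2\alpha+p)}$ and $b_N^p\,d_N\le N^{1-\iota}$ for some $\iota>0$ and all large $N$.
\end{assumption}

\begin{remark}[Discussion of Assumptions]
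The range $\alpha<p/2$ is the non-Donsker regime. Condition \eqref{eq:ss} is a self-similarity condition in the spirit of \citet{GN}. It holds for nonzero multiples of the $\alpha$-H\"older function $f(x)=\sum_{l\ge0}2^{-l\alpha}\prod_i\sin(2^{l+1}\pi x_i)$. Indeed, $\sum_{I\in\mathcal I_j}\mathsf h_I$ is a product of square waves whose frequencies are odd multiples of $2^j$. Hence $\sum_{I\in\mathcal I_j}\int f\mathsf h_I=(2/\pi)^p2^{j(p/2-\alpha)}$, and the Cauchy--Schwarz inequality gives \eqref{eq:ss}. Assumption \ref{as:grid} can be met for every $\alpha>1/2$ when $\bar d_N=\infty$, and for every $\alpha>0$ when $\bar d_N=\lceil\log_2N\rceil$. It only requires a lower bound on $\alpha$ to be known.
\end{remark}

\subsection{Sign and Size of the Error}

Put $\lambda=\log(1/\nu)$ and
\[
\eb_N=\Big(\frac{\lambda\log N}{N}\Big)^{\alpha/(2\alpha+p)},\qquad
\varrho_N=\frac{\log\big(b_NN^{-1/(2\alpha+p)}\big)}{\lambda\log N}\in[0,1/\lambda].
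\]
The ratio $\varrho_N$ compares the freedom in placing a cut with the prior cost of making it. It is small if $\nu$ is small, or if the grid is not much finer than necessary.

\begin{theorem}\label{thm:bart}
Let Assumptions \ref{as:model}, \ref{as:truth} and \ref{as:grid} hold for the BART prior.
\begin{enumerate}
\item[(i)] For every $K$ and $\tau$, $\CP_\DML=1-a+O(\eb_n^2/\log^4n)$.
\item[(ii)] If $K=2$, then
\[
\CP_\Ro=1-a+(1-2\tau)c_n+O(\eb_n^2/\log^4n),\qquad \eb_n^2/\log^2n\lesssim c_n\lesssim\eb_n^2 .
\]
In particular, the ordinary posterior undercovers, and $\tau=1/2$ is the only power that attains the accuracy in (i).
\item[(iii)] There are $\varrho_0>0$ and $K_0$, not depending on $\nu$ or on the grid, such that
\[
\CP_\Ro-(1-a)\asymp\eb_n^2\qquad\text{if }K\ge K_0\text{ and }\limsup_N\varrho_N\le\varrho_0 .
\]
\item[(iv)] If $\varrho_N\to0$, then $\cV_N=o(\cR_N)$, and $\limsup_n\Gamma_n/\eb_n^2>0$ for every $K\ge3$.
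\end{enumerate}
With an estimated propensity score as in Theorem \ref{thm:est} and $\sqrt n\,\rho_n\eb_n\lesssim\log^{-4}n$, parts (ii) and (iii) hold with $\CP_\DML$ in place of $1-a$.
\end{theorem}

\begin{remark}[Relation to Simulations]
Table 1 of \citet{BLY} uses five folds and reports longer intervals for RoBART in every cell. Those experiments use unbounded covariates and default software priors, so Theorem \ref{thm:bart} does not apply to them literally. Their direction agrees with (iii) and (iv). There the extra length measures the error of a forest trained on a fraction $1/K$ of the data, a forest that plays no part in the center. Such length can offset a bias shared by both intervals, but it does not estimate that bias.
\end{remark}

\section{Conclusion}

The spread of RoBART depends on the nuisance posterior through its mean squared error minus its variance. It therefore does not propagate posterior uncertainty, and under a correct prior it ignores the cost of estimating the regression. The Bayesian learner helps in a different way: using its mean as the pilot removes the covariance between folds to second order. This makes the plain Wald interval second-order accurate in the locally averaged sense when the propensity score is known. The corrected posterior attains the same accuracy with two folds and the square root of the likelihood.

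\appendix

\section{Proofs of Main Results}\label{app:main}

Write $\Delta=m-m_0$, $h=1-\gamma$ and $\widetilde\chi_0=\psi_{m_0}-\chi_0=m_0(X)-\chi_0+\gamma\xi$. Then $\psi_m=\psi_{m_0}+h\Delta$ and
\begin{equation}\label{eq:facts}
\E_0[h\mid X]=\E_0[h\widetilde\chi_0\mid X]=0,\qquad \E_0[h^2\mid X]=w(X),\qquad \gamma h=-\gamma w(X).
\end{equation}
Moreover, $\sqrt n(\widehat\chi-\chi_0)=S+U$, where
\[
S=\frac1{\sqrt n}\sum_{i}\widetilde\chi_0(Z_i),\qquad
U=\frac1{\sqrt n}\sum_k\sum_{i\in I_k}h_i\,(\widehat m^{(-k)}-m_0)(X_i).
\]
In the $i$th term of $U$, condition on $X_i$ and all other observations. By \eqref{eq:facts}, $\E_0U=\E_0[SU]=0$, so that
\begin{equation}\label{eq:mse}
n\,\E_0(\widehat\chi-\chi_0)^2=v_0+\E_0U^2 .
\end{equation}
Let $s_0^2=K^{-1}\sum_k\Var_k\psi_{m_0}$. It has mean $(1-1/r)v_0$ and variance $O(1/n)$. Constants in Appendices \ref{app:main} and \ref{app:aux} depend only on $B,c_\pi,K,\tau,a$ and the constants in the assumptions. The bounds therefore hold uniformly under the laws $P_t$, for which $\|m_t\|_\infty\le B+1$.

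\begin{proof}[Proof of Proposition \ref{prop:exact}]
By Bayes' rule, $(m^k,(Z_i)_{i\in I_k})$ and $(m_0,(Z_i)_{i\in I_k})$ have the same law. Hence $\E\langle s^2\rangle=\E s_0^2$. Now use \eqref{eq:vro} and \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Equation \eqref{eq:v1} follows from \eqref{eq:mse} and Lemma \ref{lem:cross}. For \eqref{eq:v2}, write
\[
\widehat v_\DML=\frac1K\sum_k\P_k(\psi_{\widehat m^{(-k)}}-\chi_0)^2-(\widehat\chi-\chi_0)^2 .
\]
By \eqref{eq:facts} the first term has mean $v_0+\cR_{n-r}$, and the second has mean $O(1/n)$. Equation \eqref{eq:v3} follows from \eqref{eq:vro} and Lemma \ref{lem:mom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Let $\P_n$ be the empirical measure of the whole sample. Put $W=\sqrt n(\P_n\psi_{m_0}-\chi_t)$ and $U_t=\sqrt n(\widehat\chi-\P_n\psi_{m_t})$. Thus $U_t$ is the variable $U$ for the truth $P_t$, the statistic $U_0$ does not involve $t$, and $\sqrt n(\widehat\chi-\chi_t)=W+U_0$. Since $U_0-U_t=t\sqrt n\,\P_n[h/\pi_0]$, we have $\bar\E|U_0-U_t|\lesssim\omega_n$.

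Write either interval as $\widehat\chi+[-q_-,q_+]/\sqrt n$. It contains $\chi_t$ if and only if $-q_+-U_0\le W\le q_--U_0$. Let $\widehat v$ be $\langle s^2\rangle$ or $\widehat v_\DML$, according to the interval, and put
\[
q_0=z\sqrt{v_0},\qquad \mathsf d=\frac{z(\widehat v-v_0)}{2\sqrt{v_0}} .
\]
The efficiency bound under $P_t$ is $v_0+O(|t|)$. Lemma \ref{lem:mom} therefore gives
\begin{equation}\label{eq:l2}
\bar\E\langle(s^2-v_0)^2\rangle+\bar\E(\widehat v_\DML-v_0)^2\lesssim\varepsilon_n^4+\omega_n^2,\qquad \bar\E U_t^4\lesssim\varepsilon_n^4 .
\end{equation}
By Markov's inequality, the event in Lemma \ref{lem:quant} fails with probability $O(\varepsilon_n^4+\omega_n)$. That lemma and \eqref{eq:l2} yield $\bar\E[|q_\pm-q_0-\mathsf d|\wedge1]\lesssim\varepsilon_n^4+\omega_n$. For the Wald interval the same bound follows directly from \eqref{eq:l2}.

Take $\kappa$, $G$ and $\sigma$ from Lemma \ref{lem:shift}, and set
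\[
\Psi(y,q)=\Phi\Big(\frac{q-y}{\sigma}\Big)-\Phi\Big(\frac{-q-y}{\sigma}\Big).
\]
Since $\Phi$ is bounded and Lipschitz, that lemma gives
\[
\CP=\bar\E\,\Psi(G+U_t,q_0+\mathsf d)+O(\varepsilon_n^4+\omega_n).
\]
The function $\Psi$ has bounded derivatives and is even in $y$. Hence
\begin{align*}
\Psi(G+U_t,q_0+\mathsf d)={}&\Psi(G,q_0)+\Psi_y(G,q_0)U_t+\tfrac12\Psi_{yy}(0,q_0)U_t^2+\Psi_q(0,q_0)\mathsf d\\
&+O\big(|U_t|^3+|U_t\mathsf d|+\mathsf d^2+G^2(U_t^2+|\mathsf d|)\big).
\end{align*}
By \eqref{eq:l2} and $\bar\E G^4\lesssim M^{-4}$, the remainder has mean $O(\mathfrak r_n)$.

By Lemma \ref{lem:shift}, the first term has mean $\bar P(|W|\le q_0)+O(\omega_n)$. Under $P_t$, $W$ is a normalized sum of centered i.i.d.\ variables with variance $v_0+O(|t|)$ and bounded third moments. By the Berry--Esseen theorem, this mean is $1-a+O(\omega_n)$.

For the second term, write $G=G_i+\kappa n^{-1/2}\widetilde\chi_0(Z_i)$, where $G_i$ does not involve $Z_i$. Expand $\Psi_y(G,q_0)$ about $G_i$ to first order, and multiply by $h_i(\widehat m^{(-k)}-m_t)(X_i)$. Since $\E_t[h\mid X]=0$ and $\E_t[h\widetilde\chi_0\mid X]=-tw/\pi_0$, the product has mean $O(|t|n^{-1/2}+n^{-1})$. Summing over $i$ shows that the second term has mean $O(\omega_n)$.

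Finally, $\sigma^2=v_0(1+O(M^{-2}))$. Evaluating the two remaining derivatives gives
\[
\CP=1-a+\frac{z\varphi(z)}{v_0}\,\bar\E\big[\widehat v-v_0-U_t^2\big]+O(\mathfrak r_n).
\]
Theorem \ref{thm:var} and \eqref{eq:mse}, applied under $P_t$, complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Replace $\widehat\pi^{(-k)}$ by $\pi_0$ whenever its error exceeds $\rho_n$. This changes both coverages by $O(n^{-1/2})$. Note that $\rho_n\le\eta_n\to0$. Primes denote quantities computed with the estimated propensity score. In this proof $\Delta=m-m_t$ and $\xi=Y-m_t(X)$. On fold $k$,
\[
\psi'_m=\psi_m+\zeta(\xi-\Delta),\qquad \zeta=R/\widehat\pi^{(-k)}(X)-\gamma,\qquad|\zeta|\lesssim\rho_n .
\]
Given the other folds, $\sqrt n\,\P_k[\zeta(Y-\widehat m^{(-k)})]$ has mean $O(\sqrt n\rho_n\|\widehat m^{(-k)}-m_t\|_{2,\mu_t})$ and fluctuations of order $\rho_n$ in $L^4$. Thus $U_t'$ is $O(\varepsilon_n+\eta_n)$ in $L^4$. Also, the between-fold part of $\widehat v_\DML'$ is $O(1/n)$ in $L^2$.

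We may discard the event $\max_k\P_k[R\xi^2]>2$, which has exponentially small probability. Expanding the empirical variance gives
\[
\Var_k\psi_m'=\Var_k\psi_m+J_k+O\big(\rho_n(\P_k\Delta^2)^{1/2}\big),
\]
where $J_k=\Var_k\psi'_{m_t}-\Var_k\psi_{m_t}=O(\rho_n)$ does not depend on $m$. For $m=m^k$ and for $m=\widehat m^{(-k)}$, Lemma \ref{lem:mom} shows that the last term is $O(\rho_n\varepsilon_n)=O(n^{-1/2})$ in $L^2$. The terms $J_k$ cancel in $D=\langle s'^2\rangle-\widehat v'_\DML$. Therefore
\[
\bar\E D=\bar\E\,\Gamma_n(t)+O(\mathfrak r_n),\qquad \bar\E D^2+\bar\E\,\Var_\Pi(s'^2)\lesssim\varepsilon_n^4+\omega_n^2 .
\]
Since $J_k\to0$ uniformly, the event in Lemma \ref{lem:quant} and the bound $\widehat v'_\DML\ge1/2$ hold with probability $1-O(\varepsilon_n^4+\omega_n)$. As in the preceding proof,
\[
\CP_\Ro-\CP_\DML=\bar\E\Big[\Psi\big(G+U_t',z\sqrt{\langle s'^2\rangle}\big)-\Psi\big(G+U_t',z\sqrt{\widehat v'_\DML}\big)\Big]+O(\varepsilon_n^4+\omega_n).
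\]
For $v\ge1/2$, the derivative of $v\mapsto\Psi(G+U_t',z\sqrt v)$ equals
\[
z\varphi(z)/v_0+O(M^{-2}+G^2+|U_t'|+|v-v_0|).
\]
Both variances are within $O(\varepsilon_n^2+\rho_n+\omega_n)$ of $v_0$ in $L^2$. The mean value theorem and the Cauchy--Schwarz inequality give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bart}]
By Lemma \ref{lem:bart}(a), Assumption \ref{as:rate} holds uniformly in $t$, with $\varepsilon_n\asymp\eb_n$ and $\delta_n$ a negative power of $n$. Since $2\alpha/(2\alpha+p)<1/2$, we have $\mathfrak r_n\lesssim\eb_n^2/\log^4n$. Theorem \ref{thm:cov} gives (i). For $K=2$ we have $\Gamma_n=(1-2\tau)\cV_{n/2}$, and Lemma \ref{lem:bart}(c) gives (ii). For (iii), parts (b) and (c) of the lemma give, uniformly in $t$,
\begin{align*}
\Gamma_n(t)&=(\cR_r+\cV_r)-2\tau\cV_r-\cR_{n-r}\\
&\ge\eb_r^2\big(c-C\sqrt{\varrho_0}-C(K-1)^{-2\alpha/(2\alpha+p)}-o(1)\big).
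\end{align*}
Choose $\varrho_0$ small and $K_0$ large. The matching upper bound follows from (b).

If $\varrho_N\to0$, then $\cV_N=o(\eb_N^2)$ and $\cR_N\asymp\eb_N^2$. Suppose that the upper limit in (iv) is not positive. Then $\cR_N\le\cR_{(K-1)N}+o(\eb_N^2)$. Summing along $N,(K-1)N,(K-1)^2N,\dots$ gives $\cR_N=o(\eb_N^2)$, a contradiction. The last assertion follows from Theorem \ref{thm:est}.
\end{proof}

\section{Useful Lemmas and Auxiliary Results}\label{app:aux}

\subsection{Moment Calculations}

Assumptions \ref{as:model} and \ref{as:rate} are in force in this subsection. We may condition the priors $\Pi_r$ and $\Pi_{n-r}$ on $\mathcal H_n$. Each posterior then changes in total variation by a random amount with mean $O(n^{-6})$. Consequently $U$ and $\widehat v_\DML$ change by $O(1/n)$ in $L^4$ and $L^2$, respectively. The expected posterior moments below, as well as $\cR_N$ and $\cV_N$, change by $O(n^{-3})$. None of this affects Lemmas \ref{lem:cross} and \ref{lem:mom}. We therefore assume that all draws lie in $\mathcal H_n$ and that $\delta_n\le1$. By convexity, the pilots lie in $\mathcal H_n$ too.

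Fix one of the two priors and call it $\Pi$. For a data set $D$ of any size, let
\[
\ell_D(m)=\sum_{i\in D}R_i\big(\xi_i\Delta(X_i)-\tfrac12\Delta(X_i)^2\big),\qquad \mathcal M(D)=\int e^{\tau\ell_D}\dd\Pi .
\]
The posterior $\langle\cdot\rangle_D$ has density $e^{\tau\ell_D}/\mathcal M(D)$. Write $D+(x,\xi)$ for $D$ with an added complete case at $x$ that has noise $\xi$. Adding an incomplete case has no effect. With $\E_\xi$ denoting integration over fresh standard normal noise, define
\[
\Theta_x(D)=\E_\xi\langle\Delta(x)\rangle_{D+(x,\xi)}-\langle\Delta(x)\rangle_D,\qquad
\Lambda_x(D)=\E_\xi\log\frac{\mathcal M(D+(x,\xi))}{\mathcal M(D)} .
\]

\begin{lemma}\label{lem:one}
We have $|\Theta_x(D)|\lesssim\delta_n\langle\Delta(x)^2\rangle_D$ and $|\Lambda_x(D)|\le\frac\tau2\langle\Delta(x)^2\rangle_D$.
\end{lemma}

\begin{proof}
Write $\Delta$ for $\Delta(x)$, and let $F(u,v)$ be its mean under the posterior tilted by $e^{u\Delta-v\Delta^2}$. Then $F_{uu}$ is the third central moment of $\Delta$, and $-F_v$ is its covariance with $\Delta^2$. For $0\le v\le1/2$, both are $O(e^{2|u|}\delta_n\langle\Delta^2\rangle_D)$. Hence
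\[
F(\tau\xi,\tau/2)-F(0,0)=\tau\xi F_u(0,0)+O\big((1+\xi^2)e^{2|\xi|}\delta_n\langle\Delta^2\rangle_D\big).
\]
Integrating over $\xi$ gives the first bound. Next, $\Lambda_x(D)=\E_\xi\log\langle e^{\tau(\xi\Delta-\Delta^2/2)}\rangle_D$. Jensen's inequality for the posterior bounds this below by $-\frac\tau2\langle\Delta^2\rangle_D$. Jensen's inequality for $\E_\xi$ bounds it above by $\log\langle e^{(\tau^2-\tau)\Delta^2/2}\rangle_D\le0$.
\end{proof}

\begin{lemma}\label{lem:cross}
We have $\E_0U^2=\cR_{n-r}+O(\delta_n^2\varepsilon_n^2+n^{-1})$.
\end{lemma}

\begin{proof}
Expand $U^2$. The diagonal terms sum in expectation to $\cR_{n-r}$, and distinct indices in one fold contribute zero. Hence $\E_0U^2=\cR_{n-r}+(K-1)r\,c_{12}$, where, for $i\in I_1$ and $j\in I_2$,
\[
c_{12}=\E_0\big[h_i(\widehat m^{(-1)}-m_0)(X_i)\;h_j(\widehat m^{(-2)}-m_0)(X_j)\big].
\]
We condition on folds $3,\dots,K$ and prove $r|c_{12}|\lesssim\delta_n^2\varepsilon_n^2$ for the conditional expectation. Let $D$ consist of those folds and $r-1$ fresh observations. Define
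\[
\mathcal K(x,x')=\E\big[\langle\Delta(x)\rangle_{D+(x',\xi')}-\langle\Delta(x)\rangle_D\big].
\]
Given $(Z_i,Z_j)$, the two pilots are independent. Integrate out the rest of the two folds, and then $Z_i$ and $Z_j$ given their covariates. The variable $h$ equals $1$ with probability $1-\pi_0$ and $-w$ otherwise. With $\mathrm d\mu^\circ=(1-\pi_0)\dd\mu_0$, we obtain
\begin{equation}\label{eq:c12}
|c_{12}|=\Big|\iint\mathcal K(x,x')\mathcal K(x',x)\dd\mu^\circ\dd\mu^\circ\Big|\le\iint\mathcal K^2\dd\mu^\circ\dd\mu^\circ .
\end{equation}

For any data set $E$, the derivative of $\log\mathcal M(E+(x,\xi))$ in $\xi$ is $\tau\langle\Delta(x)\rangle_{E+(x,\xi)}$. Stein's identity therefore gives
\[
\langle\Delta(x)\rangle_E=\tau^{-1}\E_\xi\big[\xi\log\mathcal M(E+(x,\xi))\big]-\Theta_x(E).
\]
Apply this to $E=D+(x',\xi')$ and to $E=D$, and subtract. The order in which observations are added does not matter. Thus $\mathcal K=\tau^{-1}\mathcal K_1-\mathcal K_2$, where
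\[
\mathcal K_1(x,x')=\E\big[\xi\,\Lambda_{x'}(D+(x,\xi))\big],\qquad
\mathcal K_2(x,x')=\E\big[\Theta_x(D+(x',\xi'))-\Theta_x(D)\big].
\]

Let $F$ be a symmetric function of $r$ i.i.d.\ observations. Let $f_1(x,\xi)$ and $f_0(x)$ be its conditional means given that the first observation is the complete case $(x,\xi)$, or an incomplete case at $x$. The centered conditional means given the individual observations are orthogonal projections of $F$. Bessel's inequality and the law of total variance give
\begin{equation}\label{eq:bessel}
\frac{\E F^2}{r}\ge\Var\big(\E[F\mid Z_1]\big)\ge\int\Big\{\pi_0\big(\E_\xi[\xi f_1]\big)^2+\pi_0(1-\pi_0)\big(\E_\xi f_1-f_0\big)^2\Big\}\dd\mu_0 .
\end{equation}
Let $D^+$ be $D$ with one more fresh observation. Apply \eqref{eq:bessel} to $F=\Lambda_{x'}(D^+)$, keeping the first term, and to $F=\Theta_x(D^+)$, keeping the second. This yields
\[
r\!\int\!\mathcal K_1(x,x')^2\dd\mu^\circ(x)\lesssim\E\Lambda_{x'}(D^+)^2,\qquad
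r\!\int\!\mathcal K_2(x,x')^2\dd\mu^\circ(x')\lesssim\E\Theta_x(D^+)^2 .
\]
By \eqref{eq:c12} and Lemma \ref{lem:one}, $r|c_{12}|\lesssim\E\int\langle\Delta(x)^2\rangle_{D^+}^2\dd\mu_0(x)\le\delta_n^2\varepsilon_n^2$.
\end{proof}

\begin{lemma}\label{lem:mom}
For $m=m^k$ and for $m=\widehat m^{(-k)}$, we have $\E_0\langle\P_k\Delta^2\rangle\lesssim\varepsilon_n^2$. Moreover,
\begin{gather}
\E_0U^4+\E_0\langle(s^2-s_0^2)^2\rangle+\E_0(\widehat v_\DML-s_0^2)^2\lesssim\varepsilon_n^4,\label{eq:m1}\\
\E_0\langle s^2-s_0^2\rangle=\cR_r+(1-2\tau)\cV_r+O(\delta_n\varepsilon_n^2+n^{-1}).\label{eq:m2}
\end{gather}
\end{lemma}

\begin{proof}
Given the other folds, the contribution of one fold to $U$ is a sum of bounded centered i.i.d.\ terms. Its fourth moment is $O(\varepsilon_n^4+\varepsilon_n^2/n)=O(\varepsilon_n^4)$. Next,
\begin{equation}\label{eq:varid}
\Var_k\psi_m-\Var_k\psi_{m_0}=\P_k[h^2\Delta^2]+2\P_k[\widetilde\chi_0h\Delta]-2\P_k[\widetilde\chi_0]\P_k[h\Delta]-(\P_k[h\Delta])^2 .
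\end{equation}
Let $g$ be one of $\Delta^2$, $h^2\Delta^2$, $\widetilde\chi_0h\Delta$ and $h\Delta$. For fixed $m\in\mathcal H_n$, \eqref{eq:facts} gives $\E_0e^{\pm g}\le1+C\varepsilon_n^2$. The joint law of fold $k$ and $m^k$ has density $f=e^{\tau\ell}/\mathcal M$ with respect to $P_0^r\otimes\Pi$. By Jensen's inequality and Gaussian integration,
\[
\int f^2\dd(P_0^r\otimes\Pi)\le\iint\E_0e^{2\tau(\ell(m)-\ell(m'))}\dd\Pi(m)\dd\Pi(m')\le e^{Cr\varepsilon_n^2}.
\]
The Cauchy--Schwarz inequality now gives $\E_0\langle e^{r|\P_kg|/2}\rangle\le2e^{Cr\varepsilon_n^2}$. Hence $\P_kg$ is $O(\varepsilon_n^2+1/r)=O(\varepsilon_n^2)$ in every $L^q$. For the pilot, the same holds without the change of measure. The estimator $\widehat v_\DML$ differs from $K^{-1}\sum_k\Var_k\psi_{\widehat m^{(-k)}}$ by the variance between the fold means, which is $O(1/n)$ in $L^2$. This proves the first claim and \eqref{eq:m1}. It also shows that the last two terms of \eqref{eq:varid} have mean $O(\delta_n\varepsilon_n^2)$.

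It remains to compute the means of the first two terms. Fix $i\in I_k$. Let $V(x)$ be the variance of $m(x)$ under the fold posterior, and use a minus subscript for the posterior without observation $i$. The density ratio of these two posteriors lies between $e^{-2\delta_n(1+|\xi_i|)}$ and $e^{2\delta_n(1+|\xi_i|)}$. The same factors compare $\langle\Delta(x)^2\rangle$ with $\langle\Delta(x)^2\rangle_-$, and $V(x)=\min_c\langle(m(x)-c)^2\rangle$ with $V_-(x)$. The posterior without observation $i$ is independent of $Z_i$. Applying the comparison at $x=X_i$ and again under the integral over $x$, we get
\[
\E_0[h_i^2\langle\Delta(X_i)^2\rangle]=\cR_r+\cV_r+O(\delta_n\varepsilon_n^2),\qquad
\E_0[\gamma_iw(X_i)V(X_i)]=\cV_r+O(\delta_n\varepsilon_n^2).
\]
Now split $\widetilde\chi_0=\gamma\xi+(m_0-\chi_0)$. Since $\partial\langle\Delta(X_i)\rangle/\partial\xi_i=\tau R_iV(X_i)$, Stein's identity and \eqref{eq:facts} give
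\[
\E_0[\gamma_ih_i\xi_i\langle\Delta(X_i)\rangle]=-\tau\E_0[\gamma_iw(X_i)V(X_i)]=-\tau\cV_r+O(\delta_n\varepsilon_n^2).
\]
By Lemma \ref{lem:one},
\[
\E_0[(m_0(X_i)-\chi_0)h_i\langle\Delta(X_i)\rangle]=-\int(m_0-\chi_0)(1-\pi_0)\,\E_0\Theta_x(I_k\setminus\{i\})\dd\mu_0(x)=O(\delta_n\varepsilon_n^2).
\]
Inserting these into \eqref{eq:varid} proves \eqref{eq:m2}.
\end{proof}

\subsection{Normal Approximations}

\begin{lemma}\label{lem:quant}
Let $-q_-$ and $q_+$ be the $a/2$ and $1-a/2$ posterior quantiles of $\sqrt n(\check\chi-\widehat\chi)$. There is $c\in(0,1/16]$ such that, for large $n$, on the event where $\max_i|R_iY_i|\le\log n$ and $\langle(s^2-v_0)^2\rangle\le c$,
\[
q_\pm=z\sqrt{\langle s^2\rangle}+O\big(\Var_\Pi(s^2)+\omega_n\big).
\]
Here $\Var_\Pi$ is the posterior variance. The same holds with an estimated propensity score that is bounded away from zero.
\end{lemma}

\begin{proof}
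Condition on the data and on $m^1,\dots,m^K$. For $i\in I_k$ put $c_i=\psi_{m^k}(Z_i)-\P_k\psi_{m^k}=O(\log n)$, and let $\bar e_k$ be the average of the $e_i$ over fold $k$. Then
\[
\sqrt n(\check\chi-\widehat\chi)=\sum_k\frac1{\bar e_k}\cdot\frac1{\sqrt n}\sum_{i\in I_k}(e_i-1)c_i .
\]
By Bernstein's inequality, replacing each $\bar e_k$ by one changes this by $O(\omega_n)$, except with probability $O(1/n)$. The resulting sum has variance $s^2$. If $s^2\ge1/2$, the Berry--Esseen theorem shows that the conditional distribution function is $\Phi(y/s)+O(\omega_n)$.

On $v\ge1/2$, the first two derivatives of $v\mapsto\Phi(y/\sqrt v)$ are bounded uniformly in $y$. Linearizing at $\langle s^2\rangle\ge3/4$ leaves an error $O((s^2-\langle s^2\rangle)^2+\omega_n)$. This bound holds trivially when $s^2<1/2$. The linear term has posterior mean zero. The posterior distribution function is thus $\Phi(y/\sqrt{\langle s^2\rangle})+O(\Var_\Pi(s^2)+\omega_n)$, and for small $c$ this relation can be inverted.
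\end{proof}

\begin{lemma}\label{lem:shift}
Let $W=\sqrt n(\P_n\psi_{m_0}-\chi_t)$, $\kappa=1/(1+M^2v_0)$, $G=\kappa S$ and $\sigma^2=(1-\kappa)v_0$. Then $\bar\E G^4\lesssim M^{-4}$. Uniformly over statistics $A_1\le A_2$ that do not involve $t$,
\[
\bar P(A_1\le W\le A_2)=\bar\E\Big[\Phi\Big(\frac{A_2-G}\sigma\Big)-\Phi\Big(\frac{A_1-G}\sigma\Big)\Big]+O(\omega_n).
\]
\end{lemma}

\begin{proof}
Since $v_0=\Var_0m_0(X)+\E_0\gamma^2$, we have $\chi_t=\chi_0+tv_0+O(t^2)$. Thus $W=S-uv_0+O(\omega_n)$. The variable $W$ is uniformly sub-Gaussian under $P_t$, which gives the bound on $G$. Uniformly in $|u|\le\log^3n$, the log-likelihood ratio of $P_t^n$ to $P_0^n$ is
\[
uS-\frac{u^2}2\big(\Var_0m_0(X)+\P_n\gamma^2\big)+O(\omega_n).
\]
With $\bar P$-probability $1-O(1/n)$, we have $|\P_n\gamma^2-\E_0\gamma^2|\le\omega_n$ and $|S|\le\frac34v_0\log^3n$. On this event, the law of $u$ given the data is within total variation distance $O(\omega_n)$ of the normal law with mean $S/(v_0+M^{-2})$ and variance $1/(v_0+M^{-2})$. Indeed, this normal law puts mass $O(1/n)$ on $|u|>\log^3n$. Under it, $S-uv_0\sim N(G,\sigma^2)$, and the claim follows.
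\end{proof}

\section{Technical Results for Regression Trees}\label{app:tree}

We call an event \emph{overwhelming} if its probability under the joint law of the sample and the posterior draw is $1-O(N^{-A})$ for every $A$. The constants $c,C$ and those implicit in $\lesssim$ do not depend on $\nu$ or on the grid. The sample size from which the bounds hold may depend on both.

\begin{lemma}\label{lem:bart}
Under the conditions of Theorem \ref{thm:bart}, the following statements hold for a sample of size $N$ from $P_t$, uniformly in $|t|\le N^{-1/2}\log^4N$.
\begin{enumerate}
\item[(a)] Let $\iota'=\frac13\min\{\iota,\alpha/(2\alpha+p)\}$. The events $\|m-m_t\|_{2,\mu_t}\le C\eb_N$ and $\|m-m_t\|_\infty\le2N^{-\iota'}$ are overwhelming.
\item[(b)] $\cR_N+\cV_N\asymp\eb_N^2$.
\item[(c)] $\eb_N^2/(\lambda\log N)^2\lesssim\cV_N\lesssim\eb_N^2\sqrt{\varrho_N+o(1)}$.
\end{enumerate}
\end{lemma}

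\begin{proof}
Write $b=b_N$, $\eb=\eb_N$, $\Delta=m-m_t$ and $|\Delta|_N^2=\sum_iR_i\Delta(X_i)^2$. Define $\xi$, $\ell$ and $\mathcal M$ relative to $m_t$, using the unconditioned prior $\Pi=\Pi_N$. Put $L_N=\eb^{-p/\alpha}$, so that $N\eb^2=\lambda L_N\log N$. Since $\alpha<p/2$ and $b^p\le N$, we have $|t|\le b^{-\alpha}=o(\eb)$. Every forest is constant on each of the $b^p$ grid cells, and $m_t$ oscillates by $O(b^{-\alpha})$ on each. By Chernoff's bound, it is overwhelming that every cell $\Omega$ contains $n_\Omega\asymp N/b^p$ complete cases.

\textit{Step 1: the prior.} A tree has at most $N$ leaves. By Kraft's inequality and $\bar d_N\ge\log_2N$, the splitting probabilities at its leaves sum to at most $2\nu<1$. Given $\vartheta$, the probability that all these nodes stay terminal is therefore between $e^{-2}$ and $1$. One more factor $\vartheta_i$ multiplies a Dirichlet moment of degree at most $N$ by at least $c/N$. Hence, if $\mathcal T'$ arises from $\mathcal T$ by $j$ further splits at depths at most $d$, then
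\begin{equation}\label{eq:grow}
\Pi(\mathcal T')\ge e^{-2}\big(\nu^{(d\wedge\bar d_N)+1}N^{-3}\big)^j\,\Pi(\mathcal T).
\end{equation}
The $i$th shallowest internal node has $(d\wedge\bar d_N)+1\ge\log_2(i+1)$, and there are at most $4^L$ binary shapes with $L$ leaves. For large $L$, a tree thus has $L$ leaves with probability at most
\begin{equation}\label{eq:tail}
4^L\nu^{\log_2L!}\le e^{-\lambda L\log L}.
\end{equation}
Now let every tree be a balanced partition into equal dyadic cubes, between $L_N$ and $2^pL_N$ in number. These cuts lie on the grid because $L_N=o(b^p)$, and the depth is at most $\log_2N$. Let each height be within $\eb$ of the value of $m_0/T$ at the center of its cube. By \eqref{eq:grow}, $\Pi(\|\Delta\|_\infty\le C\eb)\ge e^{-CN\eb^2}$.

\textit{Step 2: contraction in $L^2$.} Restrict the integral $\mathcal M$ to this set and apply Jensen's inequality. The noise term is conditionally Gaussian with variance $O(N\eb^2)$, so the bound $\mathcal M\ge e^{-CN\eb^2}$ is overwhelming. Since $\E e^{\tau\ell(m)}\le1$, \eqref{eq:tail} shows that, overwhelmingly, each tree has at most $\bar L=\lceil CL_N\rceil$ leaves.

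A partition of the grid into boxes is determined by $p+1$ sets of cells. The first set contains the lowest corner cell of each box. The others contain, for each direction, the last cell of each box that is reached from this corner in that direction. Hence there are at most $e^H$ tuples of $T$ partitions with at most $\bar L$ boxes each, where
\begin{equation}\label{eq:H}
H=T(p+1)\bar L\log(eb^p/\bar L)\lesssim(\varrho_N+o(1))N\eb^2\lesssim N\eb^2 .
\end{equation}
For each tuple, project the noise vector of the complete cases on the span of $m_t$ and the leaf indicators. This span has dimension at most $H$. By the $\chi^2$ tail bound and a union bound, it is overwhelming that all these projections have squared norm at most $8H$. For every forest with at most $\bar L$ leaves per tree, we then have
\begin{equation}\label{eq:noise}
\Big|\sum_iR_i\xi_i\Delta(X_i)\Big|\le\sqrt{8H}\,|\Delta|_N .
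\end{equation}
Thus $\ell\le-|\Delta|_N^2/4$ whenever $|\Delta|_N^2\ge128H$. With the lower bound on $\mathcal M$, this makes $|\Delta|_N^2\le CN\eb^2$ overwhelming. By the cell counts, $\|\Delta\|_{2,\mu_t}\lesssim|\Delta|_N/\sqrt N+b^{-\alpha}\lesssim\eb$.

\textit{Step 3: contraction in the supremum norm.} Put $\delta=N^{-\iota'}$. Overwhelmingly, $\max_i|R_iY_i|\le\log N$, and in every cell $\Omega$ the mean observed outcome is within $\delta/4$ of $m_t(x_\Omega)$, where $x_\Omega$ is the center. Fix such data and a cell $\Omega$. Let $\mathcal A$ be the event $|m(x_\Omega)-m_t(x_\Omega)|>\delta$.

Given an ensemble $\mathcal E$, form $\mathcal E'$ by splitting, in each tree, the leaf containing $\Omega$ at most $2p$ times, until $\Omega$ is a leaf. Each tree of $\mathcal E$ is recovered by pruning at one of the last $2p+1$ nodes on the path to $\Omega$. So at most $(2p+1)^T$ ensembles have the same image. All depths are at most $pb$, so \eqref{eq:grow} gives $\Pi(\mathcal E)\le e^{C(\lambda d_N+\log N)}\Pi(\mathcal E')$.

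Fix the heights of the leaves of $\mathcal E$ that do not contain $\Omega$. Take any values of the remaining $T$ heights for which $\mathcal A$ holds. In $\mathcal E'$, let the new leaves other than $\Omega$ have heights within $N^{-2}$ of the height they replace. Let the heights on $\Omega$ be within $N^{-2}$ of $m_t(x_\Omega)/T$. This set of heights has prior probability at least $N^{-C}$. On it, $\ell$ changes by $o(1)$ outside $\Omega$ and increases by at least $cn_\Omega\delta^2$ inside $\Omega$. Take the supremum over the $T$ old heights and integrate over the fixed ones:
\[
\int_{\mathcal A}e^{\tau\ell}\dd\Pi(\cdot\mid\mathcal E)\le N^Ce^{-cn_\Omega\delta^2}\int e^{\tau\ell}\dd\Pi(\cdot\mid\mathcal E').
\]
Summing over $\mathcal E$ bounds the posterior probability of $\mathcal A$ by $\exp(C(\lambda d_N+\log N)-cn_\Omega\delta^2)$. By Assumption \ref{as:grid}, $n_\Omega\delta^2\gtrsim d_NN^{\iota/3}$. A union bound over the cells completes the proof of (a).

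\textit{Step 4: approximation error.} The indicator of an interval is orthogonal to all but two Haar wavelets of a given level. A forest with at most $L$ leaves in total is therefore orthogonal to all but $2^pL$ of the functions $\mathsf h_I$, $I\in\mathcal I_j$. The H\"older condition gives $(\int m_0\mathsf h_I)^2\lesssim2^{-j(2\alpha+p)}$. Take the smallest $j$ with $2^{jp}\ge CL$. Then the exceptional cubes carry at most half of the lower bound in \eqref{eq:ss}. For large $L$, it follows that
\begin{equation}\label{eq:approx}
\|m-m_0\|_{2,\mu_t}\gtrsim L^{-\alpha/p}.
\end{equation}
With $L=T\bar L$, this makes $\|\Delta\|_{2,\mu_t}\asymp\eb$ overwhelming. Since $w\asymp1$, (b) follows. With $L=cL_N$ for a small $c$, \eqref{eq:approx} and (a) show that, overwhelmingly, the forest has more than $cL_N$ leaves.

\textit{Step 5: posterior variance.} Removing observation $i$ changes the posterior density by a factor between $e^{-C(1+|\xi_i|)}$ and $e^{C(1+|\xi_i|)}$. The comparison used in Lemma \ref{lem:mom} then gives
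\[
N\cV_N\asymp\E\sum_iR_iV_N(X_i)=\tau^{-1}\E\Big\langle\sum_iR_i\xi_i\Delta(X_i)\Big\rangle,
\]
where the equality is Stein's identity. The upper bound in (c) follows from \eqref{eq:H}, \eqref{eq:noise} and Step 2.

For the lower bound, fix data in which every cell contains a complete case. Condition on the ensemble and on the heights of all trees but one. The heights $\beta_l$ of that tree are then independent. Let leaf $l$ contain $n_l\ge1$ complete cases, with mean partial residual $y_l$. The density of $\beta_l$ on $J=[-B/T,B/T]$ is proportional to its prior density times $e^{-\tau n_l(\beta-y_l)^2/2}$. Put $g_l=\sqrt{n_l}\,\mathrm{dist}(y_l,J)$. Throughout $J$, $n_l(\beta-y_l)^2\ge g_l^2$. On a subinterval of length $c/(\sqrt{n_l}(1+g_l))$, it is at most $g_l^2+3$. The density is therefore at most $C\sqrt{n_l}(1+g_l)$, so the conditional variance of $\beta_l$ is at least $c/(n_l(1+g_l^2))$.

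By the law of total variance, averaged over the $T$ trees,
\[
\sum_iR_iV_N(X_i)\gtrsim\Big\langle\sum_l\frac1{1+g_l^2}\Big\rangle\ge\Big\langle\frac{L^2}{L+\sum_lg_l^2}\Big\rangle,
\]
where the sums run over all $L$ leaves of the forest. Since $\beta_l\in J$, we have $g_l^2\le n_l(y_l-\beta_l)^2$. Summed over one tree, the right-hand side is the squared norm of the projection of $\xi-\Delta$ on its leaf indicators. By Step 2, this is overwhelmingly at most $16H+2|\Delta|_N^2\lesssim N\eb^2$. By Steps 2 and 4, overwhelmingly $L\asymp L_N$. Hence
\[
N\cV_N\gtrsim\frac{L_N^2}{N\eb^2}=\frac{N\eb^2}{(\lambda\log N)^2}.\qedhere
\]
\end{proof}

\end{document}
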